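# THE DIVERGENCE OF CONDITIONALLY SPECIFIED DISTRIBUTIONS FROM FACTORIZABLE MODELS

Claude

*Autonomous unpublished manuscript*

Heckerman, Meek and Richardson gave a five-variable distribution that is globally Markov, has an irreducible single-site Gibbs sampler, and is not a limit of factorizing distributions. We ask how large this failure can be. Let $\rho_k(P)$ be the infimum of the Kullback–Leibler divergence $D(P\|Q)$ over all $Q$ that are products of functions of at most $k$ variables. Every distribution of $n$ variables with $q$ states has $\rho_k\le(n-k)\log q$. For all $0<\alpha<1$, $\varepsilon>0$ and infinitely many $n$, we construct globally Markov distributions whose samplers mix in $O(n\log n)$ steps and which have $\rho_{\alpha n}\ge(1-\alpha-\varepsilon)n\log q$. Here $q$, the maximum degree and the mixing constant depend only on $\alpha$ and $\varepsilon$. Linear divergence at linear order also occurs with binary variables and bounded degree, and with degree three and boundedly many states. On the square grid, by contrast, approximate tensorization of entropy forces $\rho_k=O(n/k^2)$ for globally Markov distributions with boundedly many states. This rate is attained for $k\le\sqrt n/18$.

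*Keywords:* graphical model, Markov properties, Gibbs sampler, dependency network, information divergence, quantum LDPC code

*Classification:* 62H22, 60J10, 94A17

## 1. INTRODUCTION

Heckerman, Meek and Richardson [11] compare several families of discrete distributions attached to an undirected graph $\mathcal G$. Three of them concern us:

- $\mathcal M_G(\mathcal G)$: the globally Markov distributions,
- $\mathcal M_E(\mathcal G)$: the limits of positive distributions that factorize over the cliques,
- $\mathcal M_C(\mathcal G)$: the conditionally specified distributions, that is, the locally Markov distributions whose single-site Gibbs sampler is irreducible on the support.

These families have the same strictly positive members. In general they differ, and example (D4) of [11] belongs to $(\mathcal M_C\cap\mathcal M_G)\setminus\mathcal M_E$.

A small example leaves room for an approximate equivalence. Dependency networks are mainly useful when the graph is sparse and the sampler converges quickly. One might hope that a globally Markov distribution with these properties nearly factorizes, at least if factors somewhat larger than cliques are allowed. We measure this by the divergence $\rho_k(P)$ from the model that allows a factor on *every* set of $k$ variables, and prove the following.

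- On graphs of bounded degree, the global Markov property and $O(n\log n)$ mixing give essentially no improvement on the bound $\rho_k\le(n-k)\log q$, which holds for all distributions. The degree and $q$ need only be sufficiently large constants (Theorems 3.1 and 3.2).
- The bound $\rho_{cn}\ge cn$, for a constant $c>0$, can be achieved with degree three or, separately, with binary variables (Theorems 3.3 and 3.4). Degree two forces $\rho_3=0$.
- On the square grid, rapid mixing in the form of entropy tensorization does help. For large fixed $q$ and tensorization constant, and $k\le\sqrt n/18$, the worst value of $\rho_k$ is of order $n/k^2$ (Theorems 3.6 and 3.7).

Markov distributions that do not factorize go back to Moussouris [16]; see also [10, 14]. Kahle and Sullivant [12] recover factorization on natural distributive lattices, a special class of connected supports. Chandgotia and Meyerovitch [6] construct Markov fields on $\mathbb Z^2$ with no shift-invariant interaction of finite range, on a space that is not connected by single-site moves. Matúš [15] relates maximal divergence from hierarchical models to secret sharing, without Markov or mixing requirements. We know of no earlier lower bound of linear order under these requirements.

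Our examples have many relabelled copies that no small set of variables can tell apart. This phenomenon is known in physics as classical topological order [5]. We obtain it from the quantum codes of Panteleev and Kalachev [17] and of Freedman and Meyer [8]. The main step, Theorem 2.5, converts such a code into a globally Markov distribution with a fast *single-site* sampler.

## 2. NOTATION AND DEFINITIONS

The graph $\mathcal G$ has vertex set $V$, with $|V|=n$. Each variable $X_v$ has $q$ states, some of which may be unused. We write $\mathrm{ne}(v)$ for the neighbors of $v$, and $\mathrm{cl}(v)=\mathrm{ne}(v)\cup\{v\}$. Logarithms are natural, $H$ is entropy and $I$ is mutual information.

A *cut* is a partition $(A,S,B)$ of $V$ with no edge between $A$ and $B$. A distribution is globally Markov if and only if $X_A\perp\!\!\!\perp X_B\mid X_S$ for every cut. For the uniform distribution on a set $\Omega$, this means that
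$$x,x'\in\Omega,\quad x_S=x'_S\quad\Longrightarrow\quad(x_A,x_S,x'_B)\in\Omega.\tag{1}$$

The *Gibbs sampler* of $P$ repeatedly picks a uniform vertex and redraws its variable given all the others. Its *mixing time* is the number of steps needed to come within total variation distance $1/4$ of $P$ from every support point. The *Hamming graph* joins support points that differ in one variable. Following [11, Theorem 2.7], we take $\mathcal M_C(\mathcal G)$ to consist of the locally Markov distributions with connected Hamming graph.

The family is also described in [11] by a uniqueness property. Call a locally Markov $P$ *uniquely specified* if $Q=P$ is the only distribution such that
$$P(z_{\mathrm{ne}(v)})>0\quad\text{and}\quad Q(\,\cdot\mid z_{V\setminus v})=P(\,\cdot\mid z_{\mathrm{ne}(v)})\qquad\text{for all }v\in V,\ z\in\operatorname{supp}Q.\tag{2}$$
The two descriptions are treated there as equivalent. Section 3.2 shows that uniqueness is a stronger requirement, and proves our main bound under it as well.

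Let $\mathcal E_k$ be the closure of the set of positive distributions that are products of functions of at most $k$ variables. It includes all distributions that are such products with nonnegative factors. Put
$$\rho_k(P)=\inf_{Q\in\mathcal E_k}D(P\|Q).$$
By continuity, positive products give the same infimum.

We call $P_1,\dots,P_m$ *$k$-twins* if they have disjoint supports, have the same marginals on every set of at most $k$ variables, and arise from one another by permuting the states of each variable separately. The next lemma is standard.

**Lemma 2.1.** For integers $k\le n$, $\rho_k(P)\le(n-k)\log q$. If $\bar P$ and $P$ have the same marginals on all sets of at most $k$ variables, then $\rho_k(P)\ge H(\bar P)-H(P)$. In particular, $\rho_k(P)\ge\log m$ if $P$ is one of $m$ $k$-twins.

*Proof.* For the upper bound, keep the marginal of $k$ variables and make the others independent and uniform. For the lower bound, a positive product $Q$ satisfies
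$$-\mathbb E_P\log Q=-\mathbb E_{\bar P}\log Q\ge H(\bar P).$$
The equal mixture of $m$ twins has entropy $H(P)+\log m$. □

For $f\ge0$, with expectations under $P$, write
$$\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef,\qquad \mathbb E_vf=\mathbb E[f\mid X_{V\setminus v}],\qquad\operatorname{Ent}_vf=\operatorname{Ent}f-\operatorname{Ent}\mathbb E_vf.$$
We say that $P$ is *$K$-tensorizing* if
$$\operatorname{Ent}f\le K\sum_v\operatorname{Ent}_vf\qquad\text{for all }f\ge0.\tag{3}$$
This is approximate tensorization of entropy [4]. Let $\mathcal M_R^K(\mathcal G)$ be the family of globally Markov, $K$-tensorizing distributions.

**Lemma 2.2.** $\mathcal M_R^K(\mathcal G)\subseteq\mathcal M_C(\mathcal G)\cap\mathcal M_G(\mathcal G)$. If $K$ is fixed and $\log(1/P(x))=O(n)$ on the support, the mixing time is $O(n\log n)$.

*Proof.* One step sends a density $f$ with respect to $P$ to $n^{-1}\sum_v\mathbb E_vf$. By convexity and (3), this multiplies $\operatorname{Ent}f$ by at most $1-1/(Kn)$. After $t$ steps from $x$, the divergence from $P$ is therefore at most $e^{-t/(Kn)}\log(1/P(x))$. Irreducibility and the mixing bound follow from Pinsker's inequality. □

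All our examples in $\mathcal M_R^K$ satisfy $\log(1/P(x))=O(n)$. We verify (3) by a path comparison of the kind used in [7].

**Lemma 2.3.** Let $P$ be the law of $X=\Psi(Z)$, where $q\le b$ and the $Z_j$ are independent, each uniform on at most $b$ values. Suppose that:

1. $P(x)\le bP(y)$ whenever $x$ and $y$ are adjacent in the Hamming graph.
2. There are sets $W_j\subseteq V$ of size at most $b$, with each vertex in at most $b$ of them, such that the following holds. If $z,z'$ differ only in coordinate $j$, then $\Psi(z)$ and $\Psi(z')$ are joined by a path in the Hamming graph that changes only variables in $W_j$.

Then $P$ is $K$-tensorizing, with $K$ depending only on $b$.

*Proof.* Put $u=\sqrt f$, and obtain $X^j$ from $X$ by redrawing $Z_j$. The logarithmic Sobolev inequality for a product of uniform distributions [7] gives
$$\operatorname{Ent}f\le K_1(b)\sum_j\mathbb E\big(u(X)-u(X^j)\big)^2.$$
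Let $\nabla_v(y)=\sum_{y'}(u(y)-u(y'))^2$, summed over the support points $y'$ that differ from $y$ only at $v$. Let $[x]_j$ be the set of support points reachable from $x$ by single-site moves in $W_j$. It has at most $r=b^b$ elements, so $P([y]_j)\le rb^rP(y)$. Cauchy–Schwarz along a simple path gives
$$\mathbb E\big(u(X)-u(X^j)\big)^2\le r\,\mathbb E\sum_{y\in[X]_j}\sum_{v\in W_j}\nabla_v(y)\le r^2b^r\sum_{v\in W_j}\mathbb E\nabla_v(X).$$
Every nonzero full conditional probability is at least $b^{-2}$. Hence $\mathbb E\nabla_v\le2b^2\,\mathbb E\operatorname{Var}(u\mid X_{V\setminus v})$.

Finally, $\operatorname{Var}\sqrt f\le\operatorname{Ent}f$ under any probability measure. Indeed, when $\mathbb Ef=1$, Jensen's inequality gives $\operatorname{Ent}f\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$. Applying this conditionally yields $\mathbb E\nabla_v\le2b^2\operatorname{Ent}_vf$. Summing over $j$ proves (3). □

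We now describe how to place a code on a graph. Let $C\subseteq C'\subseteq\mathbb F_2^N$ be linear codes, with $C$ spanned by words $g_j$. A *$(b,\nu)$-layout* assigns a nonempty connected vertex set $T_i$ to each coordinate $i$, and a nonempty connected vertex set $R_j$ to each $g_j$. Writing $T(w)=\bigcup_{w_i\ne0}T_i$, we require that $T(g_j)\subseteq R_j$ and $|R_j|\le b$. Each vertex must lie in at most $b$ of the sets $R_j$ and at most $\nu$ of the sets $T_i$.

Two words $w,w'$ are *apart* if $T(w)$ and $T(w')$ are disjoint and no edge joins them. We need a splitting condition and a hiding condition:

- **(S)** If $w,w'$ are apart and $w+w'\in C$, then $w\in C$.
- **(H$_k$)** For every $F\subseteq V$ with $|F|\le k$, each coset of $C$ in $C'$ contains a word $w$ with $T(w)\cap F=\emptyset$.

Adding a generator changes several variables at once. The following device lets them change one at a time, without recording how often the generator has been added. It is related to the height functions of [6].

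Fix $\ell\ge1$ and put $\mathbb A=\mathbb F_2^\ell$. Let $\Gamma$ consist of $\ell$ cycles of length $3b$ glued at one vertex. Label one edge of the $r$th cycle by the $r$th unit vector of $\mathbb A$, and all other edges by zero. Write $\lambda(y,y')$ for the label, with $\lambda(y,y)=0$.

Let $R$ be a connected set of at most $b$ vertices of $\mathcal G$. A *dial* on $R$ is a pair of maps $t:R\to\Gamma$ and $a:R\to\mathbb A$ such that, for adjacent $u,v\in R$, the points $t(u),t(v)$ are equal or adjacent and
$$a(u)+a(v)=\lambda(t(u),t(v)).$$

**Lemma 2.4.** If two dials $(t,a)$ and $(t',a')$ satisfy $t=t'$ on a nonempty set $S\subseteq R$, then $a+a'$ is constant on $S$. Any two dials on $R$ are joined by a sequence of dials that changes one vertex at a time.

*Proof.* The set $t(R)\cup t'(R)$ is connected and has at most $2b$ vertices, so it induces a tree in $\Gamma$. On this tree choose $\varphi$ with $\varphi(y)+\varphi(y')=\lambda(y,y')$ along every edge. Both $a+\varphi\circ t$ and $a'+\varphi\circ t'$ are constant on $R$, which proves the first claim.

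For the second, choose $\varphi$ on the tree $t(R)$ so that $a=\varphi\circ t$. Move the vertices lying over a leaf to the neighbor of that leaf, one at a time, keeping $a=\varphi\circ t$. Repeating this makes the dial constant. A constant dial $(y,z)$ can be changed one vertex at a time into $(y',z+\lambda(y,y'))$, for any neighbor $y'$ of $y$. Going round the $r$th cycle adds the $r$th unit vector to $z$, so all constant dials are reachable. □

**Theorem 2.5.** Suppose that a $(b,\nu)$-layout on $\mathcal G$ satisfies (S) and (H$_k$). For every $\ell\ge1$ there is a distribution $P\in\mathcal M_R^K(\mathcal G)$, uniform on its support, with
$$q=2^{\nu\ell}(3b\ell)^b,\qquad K=K(b,\nu,\ell),$$
that is one of $|C'/C|^\ell$ $k$-twins. In particular, $\rho_k(P)\ge\ell\log|C'/C|$.

*Proof.* Identify $\mathbb A^N$ with the set of $\ell$-tuples of binary words. Given a family $h$ of dials $h_j=(t_j,a_j)$ on the sets $R_j$, and $w\in\mathbb A^N$, define a configuration by
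$$\Phi(h,w)_v=\Big(\big(t_j(v)\big)_{j:\,v\in R_j},\ \big(w_i+\textstyle\sum_{j:\,g_{ji}=1}a_j(v)\big)_{i:\,v\in T_i}\Big).$$
Each variable takes at most $q$ values. Let $P_w$ be the law of $\Phi(h,w)$ for independent uniform dials, let $\Omega_w$ be its support, and put $P=P_0$.

*Twins.* Adding a constant $z$ to $a_j$ has the same effect as adding $zg_j$ to $w$. Thus $P_w$ depends only on $w+C^\ell$. By Lemma 2.4, $\Phi(h,w)=\Phi(h',w')$ holds exactly when there are constants $z_j$ with
$$t'_j=t_j,\qquad a'_j=a_j+z_j,\qquad w+w'=\sum_jz_jg_j.$$
So all fibres of $\Phi(\cdot,w)$ have the same size, $P_w$ is uniform, and different cosets give disjoint supports. Each $P_w$ is a relabelling of $P$.

If $w\in(C')^\ell$ and $|F|\le k$, then (H$_k$) lets us choose the representative $w$ with $T(w)\cap F=\emptyset$. Then $\Phi(h,w)_F=\Phi(h,0)_F$, so the marginals on $F$ agree.

*Markov property.* Let $(A,S,B)$ be a cut, and let $x=\Phi(h,0)$ and $x'\in\Omega_0$ agree on $S$. By Lemma 2.4, after adding constants to the dials of $x'$, we can write $x'=\Phi(h',w)$ with $w\in C^\ell$ and $h'_j=h_j$ on $R_j\cap S$ for every $j$.

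Agreement on $S$ now forces $w_i=0$ whenever $T_i$ meets $S$. Every other $T_i$, being connected, lies in $A$ or in $B$. Hence $w=w^A+w^B$ with $T(w^A)\subseteq A$ and $T(w^B)\subseteq B$. Applying (S) to each of the $\ell$ binary words gives $w^B\in C^\ell$.

Let $h''$ equal $h$ on $A\cup S$ and $h'$ on $B\cup S$. It is a family of dials, since no edge joins $A$ to $B$. Then
$$(x_A,x_S,x'_B)=\Phi(h'',w^B)\in\Omega_0,$$
which is (1).

*Tensorization.* Changing a dial at $v$ changes only $X_v$. By Lemma 2.4, Lemma 2.3 applies with $Z_j=h_j$ and $W_j=R_j$. □

## 3. COMPARING THE MODELS

Our example distributions are labelled (E1)–(E6).

### 3.1. Bounded degree: $\rho_{\alpha n}\ge(1-\alpha-\varepsilon)n\log q$

**Theorem 3.1.** For every $0<\alpha<1$ and $\varepsilon>0$ there are $q,\Delta,K$ with the following property. For infinitely many $n$, there are a graph $\mathcal G$ with $n$ vertices and maximum degree at most $\Delta$, and a distribution $P\in\mathcal M_R^K(\mathcal G)$ with $q$ states, such that
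$$\rho_{\alpha n}(P)\ge(1-\alpha-\varepsilon)\,n\log q.$$

By Lemma 2.1, the coefficient $1-\alpha$ is best possible.

We use two published results. Call a family of words *sparse* if the weight of each word and the number of words using each coordinate are bounded independently of the length.

*Codes* [17, Theorem 2]. For each $0<\eta<1$ there are $0<\delta<1$ and codes $C_0\subseteq C_0'\subseteq\mathbb F_2^{N_0}$, for infinitely many $N_0$, such that:

- $C_0$ and $(C_0')^\perp$ have sparse spanning families;
- $\dim(C_0'/C_0)\ge(1-\eta)N_0$;
- all words of $C_0'\setminus C_0$ and of $C_0^\perp\setminus(C_0')^\perp$ have weight at least $\delta N_0$.

By starting from a slightly higher rate and appending zero coordinates, we may require $N_0$ to be divisible by any fixed integer, with $\delta$ independent of that integer. The projections of $C_0$ and $C_0'$ onto fewer than $\delta N_0$ coordinates have the same annihilator, and so coincide. Consequently,
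$$\text{each coset of }C_0\text{ in }C_0'\text{ has a word vanishing on any given set of fewer than }\delta N_0\text{ coordinates.}\tag{4}$$

*Expanders* ([9] and the expander mixing lemma). For each even $d\ge4$ and all large $n$, there is a $d$-regular graph on $n$ vertices in which the number $e(A,B)$ of adjacent pairs in $A\times B$ always satisfies
$$\big|e(A,B)-d|A||B|/n\big|\le3\sqrt{d|A||B|}.\tag{5}$$

*Proof of Theorem 3.1.* Assume $\varepsilon<1-\alpha$ and put $\eta=\varepsilon/6$. We spread the code over an expander by the method of Alon, Edmonds and Luby [1], which was applied to quantum codes in [2].

Choose even integers $d>9/(\eta^2\delta)$ and $d'>(3d/\delta)^2$. Put $s=\lfloor(1-\alpha-\eta)d\rfloor$, so that $s\ge(1-\alpha-2\eta)d$. Let $\mathbb F$ be a field with $2^\mu\ge d$ elements. Let $\sigma:\mathbb F^d\to\mathbb F^s$ be given by a Vandermonde matrix, so that any $s$ columns are independent. Take $N_0=\mu sn$, and let $\mathcal G_0,\mathcal G_1$ be expanders of degrees $d,d'$ on the same $n$ vertices.

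Consider arrays $y=(y_{uv})$ over $\mathbb F$, indexed by the ordered adjacent pairs of $\mathcal G_0$ and regarded as binary words. Applying $\sigma$ to each block $y_{u\cdot}$ defines a surjection $\Sigma$ onto $(\mathbb F^s)^n=\mathbb F_2^{N_0}$. Set
$$C=\Sigma^{-1}(C_0),\qquad C'=\Sigma^{-1}(C_0').$$
Give each bit of $y_{uv}$ the set $T_i=\{v\}$, so that $\nu=\mu d$.

The code $C$ is spanned by bases of $\ker\sigma$ in the individual blocks, together with blockwise lifts of the generators of $C_0$, where zero blocks are lifted to zero. The code $(C')^\perp$ is spanned by the checks of $C_0'$ composed with $\Sigma$. Both families are sparse. Form $\mathcal G$ from $\mathcal G_0\cup\mathcal G_1$ by making $T(g)$ complete for each word $g$ in these two families, and put $R_j=T(g_j)$. The maximum degree and the layout constant $b$ are bounded independently of $n$.

To check (S), let $w,w'$ be apart with $w+w'\in C$. No check in our family involves both words, so $w,w'\in C'$. Suppose $w\notin C$, so that also $w'\notin C$. Then $\Sigma w$ and $\Sigma w'$ are each nonzero in at least $\delta n$ blocks. Hence $T(w)$ and $T(w')$ each have at least $\delta n/d$ vertices. By (5) an edge of $\mathcal G_1$ joins them, a contradiction.

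To check (H$_{\alpha n}$), let $|F|\le\alpha n$. Let $U$ be the set of vertices with more than $(\alpha+\eta)d$ of their $\mathcal G_0$-neighbors in $F$. By (5), $\eta d|U|\le3\sqrt{d|U|n}$, so $|U|<\delta n$. By (4), each coset of $C_0$ in $C_0'$ has a word vanishing on the blocks in $U$. Lift these blocks to zero. Every other block has at least $s$ positions stored outside $F$, and can be lifted using only those positions. This proves (H$_{\alpha n}$).

**(E1)** The distribution given by Theorem 2.5 for this layout, with $\ell$ so large that $\mu d\ell\log2\ge(1-\eta)\log q$.

Such an $\ell$ exists, independently of $n$, because $\log q=\mu d\ell\log2+b\log(3b\ell)$. We obtain
$$\rho_{\alpha n}(P)\ge\ell\log|C'/C|\ge(1-\eta)\mu sn\ell\log2\ge(1-\alpha-4\eta)\,n\log q.\tag{6}$$
□

### 3.2. The same bound for uniquely specified distributions

For large $n$, the twins of (E1) are locally Markov and have the same marginal on each set $\mathrm{cl}(v)$. All of them therefore satisfy (2). Thus a distribution with connected Hamming graph can share its dependency network specification with exponentially many others. This ambiguity can be removed without losing the bound.

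**Theorem 3.2.** Theorem 3.1 remains true if the condition $P\in\mathcal M_R^K(\mathcal G)$ is replaced by the following: $P$ is uniquely specified, belongs to $\mathcal M_C(\mathcal G)\cap\mathcal M_G(\mathcal G)$, and has mixing time at most $Kn\log n$.

*Proof.* We add to (E1) a rarely used test of membership in its support.

Fix a base vertex in each $R_j$. Call a configuration $x$ *regular* if $x\in\Omega_w$ for some $w\in\mathbb A^N$. Since the $T_i$ are singletons, this only requires each $t_j$ to be the first component of a dial. Normalize these dials by $a_j=0$ at the base vertices. Then $x=\Phi(h,w(x))$ for a unique $w(x)$. As the $R_j$ are complete, $w_i(x)$ depends only on $x_{\mathrm{cl}(v)}$ when $T_i=\{v\}$. For regular $x$,
$$x\in\Omega_0\quad\Longleftrightarrow\quad\sum_i\zeta_iw_i(x)=0\ \text{ for every }\zeta\in C^\perp.\tag{7}$$

Store an extra bit $\zeta_i$ at the vertex of $T_i$. Arrange $V$ as a rooted binary tree of depth at most $\log_2n$. The *report* of $v$ has two parts:

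- a bit saying whether $\zeta$ is orthogonal to all $g_j$ based in the subtree of $v$;
- the sum of $\zeta_iw_i(x)$ over the coordinates stored in that subtree.

It can be computed from the children's reports and the values of $(x,\zeta)$ on $\mathrm{cl}(v)$.

Give $v$ a register $y_v$ that is blank or holds a possible report. Define $\psi_v=1$ if $y_v$ is blank. Define $\psi_v=n^{-2}$ if no child of $v$ is blank and $y_v$ is the value computed from the children's registers and $(x,\zeta)$. Otherwise put $\psi_v=0$.

**(E2)** The distribution $P'(x,\zeta,y)\propto P(x)\prod_v\psi_v$, where $P$ is (E1) and everything stored at a vertex forms one variable.

Form $\mathcal G'$ from $\mathcal G$ by making the set of arguments of each $\psi_v$ complete. Its degree is bounded. Across any cut of $\mathcal G'$, both $P$ and the $\psi_v$ factor, so $P'$ is globally Markov.

The registers are all blank with probability $\pi\ge(1+n^{-2})^{-n}\ge1-1/n$. Given this event, the law is $P^0=P\otimes\mathrm{Unif}(\zeta)$, to which Lemmas 2.3 and 2.2 apply.

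*Divergence.* Replace the all-blank part $P^0$ of $P'$ by the equal mixture of its twins. This preserves all marginals of order $\alpha n$ and raises the entropy by $\pi\ell\log|C'/C|$. The number of states is now $q'=q\,2^\nu(2^{\ell+1}+1)$. Since $1/\nu<\eta$, we have $\log q\ge(1-\eta)\log q'$ when $\ell$ is large. For large $n$, Lemma 2.1 and (6) give
$$\rho_{\alpha n}(P')\ge(1-\alpha-6\eta)n\log q'.$$

*Mixing.* Registers can be blanked from the root downwards, so the Hamming graph is connected. An update at the root, or at a vertex with a blank parent, leaves that vertex blank with probability at least $1-n^{-2}$. With probability $1-o(1)$, no exception occurs in $O(n\log n)$ steps.

By a Chernoff bound and a union bound, with probability $1-o(1)$ the vertices of every root-to-leaf path are updated in order within $O(n\log n)$ steps. All registers are then blank. For the next $O(n\log n)$ steps, the sampler can be coupled to agree with that of $P^0$ with probability $1-o(1)$. Since $P^0$ is within $1/n$ of $P'$ in total variation, the mixing bound follows.

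*Uniqueness.* Let $Q$ satisfy (2) for $P'$ and $\mathcal G'$, and let $z=(x,\zeta,y)\in\operatorname{supp}Q$. On each closed neighborhood of $\mathcal G'$, the point $z$ agrees with some support point of $P'$. Hence $x$ is regular and every $\psi_v(z)$ is positive.

Consider a change of $(\zeta,y)$ at one vertex that keeps all the $\psi_v$ positive. The same change can be made in the matching support point of $P'$. By (2), it therefore stays in $\operatorname{supp}Q$. So, within $\operatorname{supp}Q$, we can blank all registers, choose $\zeta$ arbitrarily, and fill the registers from the leaves upwards.

If $x\notin\Omega_0$, then by (7) we can make the root report both $\zeta\in C^\perp$ and a nonzero sum. That report has probability zero under $P'$, a contradiction. Hence $\operatorname{supp}Q\subseteq\operatorname{supp}P'$. By (2), $Q$ is stationary for the irreducible sampler of $P'$, so $Q=P'$. □

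### 3.3. Degree three: $\rho_{cn}\ge cn$

**Theorem 3.3.** There are constants $q,K$ and $c>0$ such that, for infinitely many $n$, some $n$-vertex graph of maximum degree three carries a distribution $P\in\mathcal M_R^K$ with $q$ states and $\rho_{cn}(P)\ge cn$. On a graph of maximum degree two, every globally Markov distribution has $\rho_3=0$.

*Proof.* Take the layout of Section 3.1 with $\alpha=1/2$ and $\varepsilon=1/4$, on $n_0$ vertices. Replace each vertex by a path of $\Delta$ vertices, and attach its incident edges to distinct vertices of that path. Replace each $T_i$ and $R_j$ by the union of the corresponding paths. These sets are connected and of bounded size. The relation of being apart is unchanged, so (S) holds. Condition (H$_{n_0/2}$) holds because $k$ vertices meet at most $k$ paths.

**(E3)** The distribution given by Theorem 2.5 for the new layout, with $\ell=1$.

It has $\Delta n_0$ variables and $\rho_{n_0/2}\ge(1-\eta)n_0\log2$.

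If the maximum degree is two, number each path or cycle consecutively. Each vertex is separated from its other predecessors by the previous vertex and the first vertex of its component. The chain rule then gives factors of at most three variables. □

### 3.4. Binary variables: $\rho_{cn}\ge cn$

**Theorem 3.4.** There are constants $\Delta,K$ and $c>0$ such that, for infinitely many $n$, some $n$-vertex graph of maximum degree at most $\Delta$ carries a binary distribution $P\in\mathcal M_R^K$ with $\rho_{cn}(P)\ge cn$.

*Proof.* Let $X$ have distribution (E1) on $\mathcal G$, with $\alpha=1/2$ and $\varepsilon=1/4$. Write its states as strings of $r$ bits. Take independent fair bits $\beta_v$ and independent uniform strings $\xi_v\in\{0,1\}^r$. Call $v$ *open* if $\beta_v=1$ and $\beta_u=0$ for all $u\in\mathrm{ne}(v)$. No two open vertices are adjacent. Put $Y_v=\xi_v$ if $v$ is open, and $Y_v=X_v$ otherwise.

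**(E4)** The joint law $P^*$ of all the bits of the pairs $(\beta_v,Y_v)$. Two bits are adjacent when their vertices are at distance at most four in $\mathcal G$.

*Markov property.* Given a cut of the new graph, let $A$ and $B$ be the sets of vertices of $\mathcal G$ that own a bit on its first and second side. Their distance is at least five. Condition on $\beta$ outside $A\cup B$. This determines the set $S$ of non-open vertices at distance two or three from $A$.

Every path from $\mathrm{cl}(A)$ to $\mathrm{cl}(B)$ has consecutive vertices at distances two and three from $A$, and so meets $S$. There is thus a cut $(A',S,B')$ of $\mathcal G$ with $\mathrm{cl}(A)\subseteq A'$ and $\mathrm{cl}(B)\subseteq B'$. Given also $Y_S=X_S$, the triples $(\beta_A,X_{A'},\xi_{A'})$ and $(\beta_B,X_{B'},\xi_{B'})$ are independent. They determine $(\beta_A,Y_{A'})$ and $(\beta_B,Y_{B'})$ respectively. Weak union gives the required independence.

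*Tensorization.* Let $\kappa_v\in[1,q]$ be the number of values of $X_v$ compatible with given values of its neighbors. The law of $X$ is uniform and locally Markov. Therefore, on its support,
$$P^*(\beta,y)\propto\prod_{v\text{ open}}2^{-r}\kappa_v(y_{\mathrm{ne}(v)}).$$
Flipping one bit changes this by a bounded factor, which is condition 1 of Lemma 2.3.

For condition 2, take the dials, the $\beta_v$ and the $\xi_v$ as the independent inputs.

- A string $\xi_v$ can be changed bit by bit.
- To flip $\beta_v$, first set $\xi_u=X_u$ for $u\in\mathrm{cl}(v)$, then flip, then restore $\xi$.
- To change $X_v$ within the support, make $v$ open by the preceding moves, change $X_v$ while it is invisible, and restore $\beta$.

By Lemma 2.4, a change of the dial $h_j$ is a sequence of moves of the last kind in $R_j$. All these paths stay within bounded distance of the input being changed, so Lemma 2.3 applies.

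*Divergence.* Apply the same encoding to each twin $P_w$ of (E1). The resulting laws have equal entropy and the same marginals on any $|V|/2$ bits.

Their supports are also disjoint. To see this, suppose that $x\in\Omega_w$ and $x'\in\Omega_{w'}$ differ only at open vertices. The laws $P_w$ and $P_{w'}$ are locally Markov and agree on closed neighborhoods. We can therefore replace $x_v$ by $x'_v$ one vertex at a time without leaving $\Omega_w$. Thus $x'\in\Omega_w$, and the two twins coincide.

Lemma 2.1, applied to the equal mixture, gives $\rho_{|V|/2}(P^*)\ge\ell\log|C'/C|$. This is linear in the number $(r+1)|V|$ of bits. □

### 3.5. The square grid: $\rho_k=O(n/k^2)$

In this and the next subsection, $\mathcal G$ is the $L\times L$ nearest-neighbor grid and $n=L^2$.

Rapid mixing and a finite speed of propagation are known to imply decay of correlations; see, for example, [13]. We need a bound that stays finite for a long segment whose ends touch the other set. To obtain it, we run the sampler for a different length of time at each vertex. Put
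$$\theta=\frac1{16e},\qquad\phi(d)=(d+1)^2e^{-\theta d/(2K)}+2^{1-d/2}.$$

**Lemma 3.5.** Let $P\in\mathcal M_R^K(\mathcal G)$, let $S,T$ be disjoint nonempty vertex sets, and let $d(v)$ be the distance from $v$ to $T$. Then
$$I(X_S;X_T)\le K\log q\sum_{s\in S}\phi(d(s)).$$

*Proof.* Draw an initial state from $P$, and let $U$ be its restriction to $S$. Give each vertex $v$ an independent rate-one Poisson clock, running only during $(-\theta d(v),0]$, and make a Gibbs update at each ring. Write $X^t$ for the state at time $t\le0$. The variables in $T$ are never updated.

Fix the ring times. Then $X^t$ has law $P$. Let $f_u$ be the density of its conditional law given $U=u$, so that $I(U;X^t)$ is the average of $\operatorname{Ent}f_U$. An update at $v$ replaces $f_u$ by $\mathbb E_vf_u$, and so lowers $I(U;X^t)$ by
$$\iota_v=I(U;X^t_v\mid X^t_{V\setminus v})\le\log q.$$
By (3), $\sum_v\iota_v\ge I(U;X^t)/K$.

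Let $\Lambda_t$ start as $S$ and absorb $\mathrm{ne}(v)$ whenever a vertex $v\in\Lambda_t$ rings. By the local Markov property, $f_u$ is a function of the variables in $\Lambda_t$. In particular, $\iota_v=0$ for $v\notin\Lambda_0$.

Let $J(t)$ be the mean of $I(U;X^t)$ over the ring times. It decreases at rate $\sum\mathbb E\iota_v$, summed over the running clocks. Hence, for almost every $t$,
$$J'(t)\le-\frac{J(t)}K+\log q\sum_{v:\ t\le-\theta d(v)}\Pr(v\in\Lambda_0).$$
Multiply by $e^{t/K}$ and integrate over $(-\infty,0]$. Since $J$ is bounded,
$$I(X_S;X_T)\le J(0)\le K\log q\sum_v\Pr(v\in\Lambda_0)\,e^{-\theta d(v)/K}.\tag{8}$$

If $v\in\Lambda_0$, there is a path $s=v_0,\dots,v_j=v$ with $s\in S$ such that $v_0,\dots,v_{j-1}$ ring in that order during $(-\theta d(s),0]$. Fix $s$ and put $d=d(s)$. Paths with $j\le d/2$ end in a set of at most $(d+1)^2$ vertices, all with $d(v)\ge d/2$. The expected number of longer paths that ring in order is at most
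$$\sum_{j>d/2}\frac{(4\theta d)^j}{j!}\le\sum_{j>d/2}(8e\theta)^j\le2^{1-d/2}.$$
So $s$ contributes at most $\phi(d)$ to the sum in (8). □

**Theorem 3.6.** For every $K$ there is a constant $c_K$ such that, on the square grid, every $P\in\mathcal M_R^K(\mathcal G)$ with $q$ states satisfies
$$\rho_k(P)\le c_K\,\frac{n\log q}{k^2}\qquad\text{for all }k\ge1.$$

*Proof.* As in the bound of Bravyi, Poulin and Terhal [3] for planar quantum codes, the idea is to pay only for the corners of a partition into squares. The case $k<10$ follows from Lemma 2.1, so let $r=\lfloor k/5\rfloor\ge2$.

In $\{1,\dots,L\}^2$, let the *skeleton* $W$ consist of the vertices with a coordinate divisible by $r$. A *crossing* has both coordinates divisible by $r$, and the number of crossings is $m\le n/r^2$. Deleting the crossings splits $W$ into *segments* of fewer than $r$ vertices. The components of $V\setminus W$ are *cells*.

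List the skeleton first and then the cells, each row by row. For a cell vertex $v$, let $\mathrm{pa}(v)$ be the outer boundary of the set formed by $v$ and the later vertices of its cell. It consists of at most $4(r-1)$ skeleton vertices and at most $r-1$ earlier cell vertices. By the global Markov property,
$$P(x)=P(x_W)\prod_{v\notin W}P(x_v\mid x_{\mathrm{pa}(v)}).$$
Define $Q$ by replacing $P(x_W)$ with $q^{-m}\prod_SP(x_S)$, where $S$ runs over the segments. Conditionals on null events are chosen arbitrarily. Then $Q\in\mathcal E_k$, and the chain rule gives
$$D(P\|Q)=m\log q+\sum_SH(X_S)-H(X_W)\le m\log q+\sum_SI(X_S;X_{W\setminus S}).$$

For a vertex of a segment $S$, the nearest point of $W\setminus S$ is a crossing at an end of $S$. For each $d\ge1$, at most $4m$ segment vertices therefore have this distance equal to $d$. By Lemma 3.5,
$$D(P\|Q)\le m\log q\,\Big(1+4K\sum_{d\ge1}\phi(d)\Big).$$
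The series converges, and $m\le100n/k^2$. □

### 3.6. The square grid: $\rho_k=\Omega(n/k^2)$

**Theorem 3.7.** There are absolute constants $q,K$ such that, for all integers $L$ and $1\le k\le L/18$, some $P\in\mathcal M_R^K(\mathcal G)$ on the $L\times L$ grid, with $q$ states, satisfies
$$\rho_k(P)\ge\frac{n\log2}{(36k)^2}.$$

*Proof.* Put $m=16k+1$. Divide $[-m,m]^2$ into unit squares and identify antipodal boundary points. This gives a cellulation of the projective plane. As in [8], take the edges as coordinates, let $C'$ be the space of mod 2 cycles, and let $C$ be spanned by the face boundaries. We use two standard facts about this surface: $|C'/C|=2$, and any two non-bounding mod 2 cycles meet.

The map $(x,y)\mapsto(|x|,|y|)$ respects the identification and folds the cellulation onto an $(m+1)\times(m+1)$ grid. Let $T_i$ be the image of the endpoints of edge $i$, and $R_j$ the image of the corners of face $j$. This is a $(16,16)$-layout.

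If $w,w'$ are apart, they share no vertex of the cellulation. If also $w+w'\in C$, they are cycles in the same homology class. Being disjoint, they both bound. This proves (S).

For $0\le j<m$, the path
$$(-m,-j)\to(j,-j)\to(j,j)\to(m,j)$$
is a non-bounding cycle, and these $m$ cycles have no edges in common. A set $F$ of at most $k$ vertices meets at most $16k<m$ of the sets $T_i$. So one of these cycles $w$ has $T(w)\cap F=\emptyset$, which proves (H$_k$).

Place $\lfloor L/(18k)\rfloor^2\ge n/(36k)^2$ disjoint copies of this layout in the grid. The direct sum of the codes satisfies (S) and (H$_k$), because both can be checked one copy at a time.

**(E5)** The distribution given by Theorem 2.5 for this direct sum, with $\ell=1$.

Each copy contributes $\log2$ to the bound of that theorem. □

## 4. SUMMARY AND DISCUSSION

On general graphs of bounded degree, the gap between $\mathcal M_C\cap\mathcal M_G$ and the factorizable models can be almost as large as for arbitrary distributions, even when the sampler mixes in $O(n\log n)$ steps. On the grid, entropy tensorization limits the gap to order $n/k^2$. We end with one observation and two questions.

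Tensorization cannot simply be dropped from Theorem 3.6. Let $m=20k\le L$. By the Gilbert–Varshamov bound, there is a binary linear code of length $m$, dimension at least $m/2$ and minimum distance greater than $2k$.

**(E6)** On an $m\times m$ grid, let vertex $(i,j)$ show $(c_i,c_j)$, where $c$ is uniform in the dual code.

Two support points differ on a union of sets of the form "row $i$ together with column $i$". Such a union is connected, so (1) holds. The cosets of the dual code give at least $2^{m/2}$ $k$-twins. Independent copies on disjoint squares therefore give a globally Markov distribution with four states and $\rho_k=\Omega(n/k)$. This distribution is not in $\mathcal M_C$.

Our bounds concern $D(P\|Q)$, the quantity that governs maximum likelihood fitting. What order of interaction is needed to approximate a member of $\mathcal M_R^K$ in total variation?

Theorems 3.3 and 3.4 minimize the degree and the number of states separately. Is linear order possible with binary variables on graphs of degree three?
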